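# Capacity of partly known matrix channels with block-constant multiplicative noise: a large-n closed form above explicit thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the channel $Y=(\alpha I+\beta H)X+Z$ with $n$ inputs and $n$ outputs. The i.i.d. Gaussian matrix $H$ is known to neither end and stays fixed for blocks of $T$ symbols. For $T=1$, Sengupta and Mitra found that the large-$n$ capacity is the rate obtained by treating $\beta HX$ as Gaussian noise. We take $T/n\to\tau>0$, so that the receiver can partly learn $H$, and obtain the capacity per dimension in closed form at finite power.

The formula is proved under two explicit conditions, which ask that the known part and the power be large enough for the given $\tau$. For any $\alpha,\beta,P>0$ they hold when $\tau$ is small. For $\alpha^2/\beta^2=27$ they hold for all $\tau\le 9.8$ and all signal to noise ratios above $-5$ dB. We deduce that the Gaussian-noise rate is asymptotically optimal if and only if $T/n\to0$. For finite $n,T$ and any invertible known part, we obtain the capacity up to an explicit error, which is small when the known part dominates both noises.

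## 1. Introduction

When multiplicative noise stays fixed for many symbols, the receiver can learn about it from the data, and the transmitter can shape its signal to help. The best trade-off at finite power is hard to find. We find it for a range of partly known matrix channels.

One block of the channel is
$$Y=(A+\beta H)X+Z,\qquad E\|X\|^2\le nTP. \tag{1}$$
Here $X,Y,Z$ are complex $n\times T$ matrices and $\|\cdot\|$ is the Frobenius norm. The $n\times n$ matrix $A$ and the constant $\beta>0$ are known. The entries of $H$ and $Z$ are independent circular Gaussians of variance $1/n$ and $1$. They are redrawn in each block and revealed to neither end. The capacity, in nats per dimension and symbol, is
$$C_{n,T}=\frac1{nT}\sup I(X;Y).$$
This is the block-fading model of Marzetta and Hochwald [2] with a known (Rician) component. Our main case is $A=\alpha I$, or equivalently $\alpha$ times any unitary matrix. We then write
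$$\kappa=\alpha^2/\beta^2,\qquad \sigma=1+(\alpha^2+\beta^2)P,$$
so that $\sigma-1$ is the received signal to noise ratio.

Sengupta and Mitra [1] treated $A=\alpha I$, $T=1$ by a saddle point calculation, under a peak constraint. They obtained the large-$n$ value
$$c_G=\log\Big(1+\frac{\alpha^2P}{1+\beta^2P}\Big), \tag{2}$$
and observed that it equals the lower bound given by Gaussian noise of the same covariance (see also [3]). Elsewhere in [1], for a channel known at the receiver, they studied the moment generating function of $\log\det(I+PH^\dagger H)$. We show that this function, at the negative argument $-T$, also governs the partly known channel.

Later work gives bounds for imperfect channel knowledge [4] and high-power expansions for $T=1$ [5] and for $A=0$ [6, 7]. It also gives the rates of particular inputs and schemes [8, 9]. We know of no earlier closed form for the capacity at finite power with $T$ proportional to $n$.

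Section 2 treats arbitrary sizes. Section 3 states the main result, Theorem 3, and Sections 4 and 5 draw its consequences. The longer proofs are in the appendices. We do not determine the capacity exactly outside the conditions of Theorem 3. In particular, the exact result does not cover $\alpha=0$ or general $A$.

Several ingredients come from elsewhere. Bounding capacity by a trial output density is the duality method of [5]. The eigenvalue gases of Appendix B are of the kind solved in [10, 11]. Choosing the input so that the noiseless output has Gaussian singular values is an idea of [7], used there for $A=0$ at infinite power. Wasserstein continuity of entropy is from [12]. The new steps are the determinant inequality of Lemma 2 and the construction of an input that makes the resulting bound tight.

**Scaling.** Theorems are stated in the units of (1). Elsewhere we replace $X,Y,Z$ by $\beta X/\sqrt n$, $Y/\sqrt n$, $Z/\sqrt n$, and put $\hat A=A/\beta$, $p=\beta^2P$. Call a matrix *standard* if its entries are independent circular Gaussians of variance $1/n$. Then $Y=(\hat A+H)X+Z$, with $H,Z$ standard and $E\|X\|^2\le Tp$. Given $X$, the output has the law of
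$$\hat AX+G\Sigma^{1/2},\qquad \Sigma=I+X^\dagger X, \tag{3}$$
with $G$ standard.

## 2. Channel partly known: arbitrary matrix size, invertible known part

Define
$$F(\varepsilon)=E\det(I+HH^\dagger/\varepsilon)^{-T},\qquad
\Gamma_{n,T}(x)=\inf_{\varepsilon>0}\Big[\varepsilon x-1-\log\varepsilon+\frac{\log F(\varepsilon)}{nT}\Big].$$

**Theorem 1.** *Let $A$ be invertible and $a=\frac1n\operatorname{Tr}(AA^\dagger)^{-1}$. For all $n,T\ge1$ and $\beta,P>0$,*
$$0\le C_{n,T}-\frac1n\log\det\frac{AA^\dagger}{\beta^2}-\Gamma_{n,T}(\beta^2P)\le a\Big(\frac1P+2\beta^2\Big)+2\beta\sqrt{\frac aT}.$$

The obstacle in any converse is the term $\log\det\Sigma$ in the conditional entropy $h(Y|X)$. The next lemma, proved in Appendix A, bounds it by a function of the output alone.

**Lemma 2.** *Let $B$ be positive definite and $t>0$, with $B+tI\ge\hat A\hat A^\dagger$. For every $X$,*
$$E\big[\det(B+YY^\dagger)\mid X\big]\le K(t)\det(B+tI)\det\Sigma,\qquad K(t)=\sum_{k=0}^T\binom Tk\frac{k!}{(nt)^k}.$$

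### 2.1 A general upper bound

For a random $n\times T$ matrix $V$ put
$$\Psi(V)=\frac{h(V)-nE\log\det(I+VV^\dagger)}{nT}-\log\frac{\pi e}{n}.$$
Consider the density
$$q_\varepsilon(V)\propto e^{-n\varepsilon\|V\|^2}\det(I+VV^\dagger)^{-n}.$$
Since $\det(I+VV^\dagger)^{-n}=E\,e^{-n\|H^\dagger V\|^2}$, its normalising constant is $(\pi/n\varepsilon)^{nT}F(\varepsilon)$. Nonnegativity of relative entropy gives
$$\Psi(V)\le\Gamma_{n,T}(x)\quad\text{whenever } E\|V\|^2\le Tx. \tag{4}$$
Equality holds if $V\sim q_\varepsilon$ and $E\|V\|^2=Tx$.

Every $x>0$ arises in this way. The second moment of $q_\varepsilon$ is continuous in $\varepsilon$ and vanishes as $\varepsilon\to\infty$. It diverges as $\varepsilon\to0$, because the normalising constant tends to $(\pi/n)^{nT}E|\det H|^{-2T}=\infty$.

Since $F$ is increasing, replacing $\varepsilon$ by $\varepsilon x/x'$ in the infimum shows that
$$0\le\Gamma_{n,T}(x')-\Gamma_{n,T}(x)\le\log(x'/x)\qquad(x'\ge x). \tag{5}$$

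By (3), $h(Y|X)=nT\log(\pi e/n)+nE\log\det\Sigma$. Hence, for every input and every positive definite $B$,
$$\frac{I(X;Y)}{nT}=\Psi(B^{-1/2}Y)+\frac1n\log\det B+\frac1TE\log\frac{\det(B+YY^\dagger)}{\det B\,\det\Sigma}. \tag{6}$$
Let $B,t$ be as in Lemma 2, and suppose that $E\|B^{-1/2}Y\|^2\le Tx$ for all admissible inputs. Then (4), Lemma 2 and Jensen's inequality give
$$C_{n,T}\le\Gamma_{n,T}(x)+\frac1n\log\det B+\frac1T\log\det(I+tB^{-1})+\frac1T\log K(t). \tag{7}$$

### 2.2 Proof of Theorem 1

Put $\hat a=\beta^2a$. In (7) take $B=\hat A\hat A^\dagger$ and $t=(1+y)T/n$ with $y>0$. By (3) we may take $x=p+(1+p)\hat a$.

By (5), the first term of (7) is at most $\Gamma_{n,T}(p)+(1+1/p)\hat a$. The third is at most $(1+y)\hat a$. Also $K(t)\le\sum_k(1+y)^{-k}\le1+1/y$, so the fourth is at most $1/(Ty)$. The choice $y=(T\hat a)^{-1/2}$ gives the upper bound.

For the lower bound take $X\sim q_\varepsilon$ with $E\|X\|^2=Tp$. Then
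$$h(Y)\ge h(Y|H,Z)=h(X)+T\,E\log|\det(\hat A+H)|^2\ge h(X)+T\log\det\hat A\hat A^\dagger.$$
The last step uses the invariance of $H$ under multiplication by a phase, and the subharmonicity of $\zeta\mapsto\log|\det(\hat A+\zeta H)|$. Subtracting $h(Y|X)$ and using equality in (4) completes the proof. ∎

## 3. Channel partly known: large matrix size, known part αI

Let $A=\alpha I$ and $T/n\to\tau\in(0,\infty)$. The answer is expressed through one parameter $u$, with $0<u<\min(1/2,1/\tau)$. Define
$$w=\frac{(1-\tau u)(1-u-\tau u^2)}{1-u},\qquad x=\frac{u(1-2u+\tau u^3)}{(1-\tau u)(1-2u)^2}, \tag{8}$$
$$g=\log u-(1-\tau)\log(1-u)-\frac\tau2\log(1-2u)+\frac{1-\tau}{\tau}\log(1-\tau u)+u-\frac{\tau u^2}2. \tag{9}$$
Let $b=b(u)$ be the unique positive root of
$$b+\frac{\tau b}{b+w}=\kappa. \tag{10}$$
The two thresholds are
$$\tau_*(\kappa)=\begin{cases}1,&\kappa<1,\\[2pt] \dfrac{(\kappa+1)^2}{2\kappa+3\kappa^{2/3}-1},&\kappa\ge1,\end{cases}
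\qquad
b_*(u)=\begin{cases}\dfrac{\big(\sqrt{1-2u+\tau u^2}+u\sqrt\tau\big)^2}{u},&\tau<1,\\[8pt] \dfrac{1-\tau u}{u(1-u)},&\tau\ge1.\end{cases}$$
Note that $\tau_*\ge1$, since $\kappa^2+2\ge3\kappa^{2/3}$.

**Theorem 3.** *Let $A=\alpha I$, let $\alpha,\beta,P>0$, and let $n\to\infty$ with $T/n\to\tau\in(0,\infty)$. Suppose that $u$ solves $bx=\sigma$, and put*
$$c=g+\log(b+w)+\frac1\tau\log\frac\kappa b-\frac w{b+w}. \tag{11}$$
*Then $\limsup C_{n,T}\le c$. If in addition*
$$\tau\le\tau_*(\kappa)\qquad\text{and}\qquad b\ge b_*(u), \tag{12}$$
*then*
$$\lim C_{n,T}=c.$$
*In that case the limit is attained by inputs $X=U_1DU_2$, with $U_1,U_2$ independent Haar unitaries and $D$ deterministic. It is therefore unchanged if the energy constraint is imposed on every block.*

The proof uses two further lemmas, proved in Appendices B and C. The *spectrum* of a Hermitian matrix means its empirical eigenvalue distribution.

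**Lemma 4.** *Let $V\sim q_\varepsilon$ with $\varepsilon=\dfrac{(1-\tau u)(1-2u)^2}{u(1-u)}$, and let $T/n\to\tau$.*

*(a) We have $\frac1TE\|V\|^2\to x$ and $\frac1nE\operatorname{Tr}(I+VV^\dagger)^{-1}\to w$. Both $\Psi(V)$ and $\Gamma_{n,T}(x)$ tend to $g$.*

*(b) In law, $V=R^{-1/2}G$ if $\tau\ge1$, and $V=GR^{-1/2}$ if $\tau<1$. Here $G$ is standard, and $R\ge\varepsilon I$ is independent of $G$ and invariant under unitary conjugation. The spectrum of $R$ converges in probability to a density on an interval with upper end $b_*(u)$.*

Let $\mu$ be the limiting spectrum of $(\sqrt\kappa I+H)^\dagger(\sqrt\kappa I+H)$. Let $\mathrm{MP}_\theta$ be that of $GG^\dagger$, for $G$ standard of size $n\times\lfloor\theta n\rfloor$. Write $\boxtimes$ for free multiplicative convolution.

**Lemma 5.** *If $1\le\theta\le\tau_*(\kappa)$, there is a compactly supported probability measure $\nu_0$ on $[0,\infty)$ with $\mu\boxtimes\nu_0=\mathrm{MP}_\theta$.*

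**The upper bound in Theorem 3.** In (7) take $B=bI$ and
$$t=\kappa-b=\frac{\tau b}{b+w}.$$
Every admissible input has $E\|B^{-1/2}Y\|^2\le T\sigma/b=Tx$. Moreover $K(t)\le T!\,e^{nt}/(nt)^T$, so by Stirling's formula
$$\limsup\frac{\log K(t)}T\le\log\frac\tau t-1+\frac t\tau=\log\frac{b+w}b-\frac w{b+w}.$$
Lemma 4(a) now turns (7) into $\limsup C_{n,T}\le c$. ∎

To attain this bound, the output must be close to $\sqrt b\,V$ with $V\sim q_\varepsilon$. By Lemma 4(b), this matrix is a mixture of Gaussians. The condition $b\ge b_*$ says that asymptotically their covariances exceed that of $Z$, so the additive noise can be subtracted. By Lemma 5, the condition $\tau\le\tau_*$ lets the multiplicative noise be divided out of what remains. Finally, (10) makes Lemma 2 tight to leading order for the resulting input. Appendix D proves these steps.

## 4. Evaluating the capacity

Given $\kappa,\tau,\sigma$, the procedure is:

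1. Express $w$, $x$ and $b$ through $u$ by (8) and the quadratic equation (10).
2. Solve the scalar equation $bx=\sigma$.
3. Check (12).
4. Evaluate (11).

If $\kappa>\tau$, step 2 always has a solution. Indeed $\kappa-\tau<b<\kappa$, while $x$ runs from $0$ to $\infty$ as $u$ crosses its range.

The following condition on the original parameters is sufficient for (12):
$$\tau\le\tau_*(\kappa),\qquad \kappa>\tau+4,\qquad \sigma-1\ge\frac4{\kappa-\tau-4}. \tag{13}$$
To see this, note from Appendix B that $b_*\le\varepsilon+4$ and $\varepsilon x\le1$. Hence
$$\frac{b_*}b\le\frac1\sigma+\frac4{\kappa-\tau}\le1.$$
For $\kappa=27$ we have $\tau_*=9.8$, and (13) holds for all $\tau\le9.8$ once $\sigma-1\ge0.31$.

As an example take $\kappa=8$, $\tau=1$ and $u=0.45$. Then $w=0.3475$, $b\approx7.047$ and $\sigma\approx110.2$, about 20 dB. The capacity is $c\approx2.782$ nats, against $c_G\approx2.127$.

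## 5. Information loss and the length of the block

The coincidence noticed in [1] has an exact range of validity.

**Corollary 6.** *Let $A=\alpha I$ and $\alpha,\beta,P>0$. Let $T=T(n)$ be any sequence of block lengths. Then $C_{n,T}\to c_G$ if and only if $T/n\to0$. For all sufficiently small $\tau>0$, Theorem 3 applies with (12) satisfied, and*
$$c=c_G+\frac\tau2\Big[\Big(\eta-\frac1{\kappa+1}\Big)^2-\log(1-\eta^2)-\eta^2\Big]+O(\tau^2),\qquad \eta=\frac\sigma{\kappa+\sigma}. \tag{14}$$

*Proof.* The quantities in (8)–(11) extend smoothly to $\tau=0$. There $w=1$, $b=\kappa$ and $x=u/(1-2u)$. So $bx=\sigma$ has a simple root, with $u/(1-u)=\eta$, and $c=\log((\kappa+1)\eta)=c_G$. At this root $b_*=\kappa/\sigma<b$. By the implicit function theorem, the root and (12) persist for small $\tau$.

At $\tau=0$ and fixed $u$, differentiation gives
$$\partial_\tau c=u(1-u)-\frac{2\kappa+1}{2(\kappa+1)^2}-\frac12\log(1-\eta^2),\qquad
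\partial_\tau\log(bx)=\frac{u(1-u)^2}{1-2u}-\frac1{\kappa+1}.$$
Also $dc_G/d\log\sigma=1-\eta$. The derivative at fixed $\sigma$ is therefore $\partial_\tau c-(1-\eta)\,\partial_\tau\log(bx)$, which gives (14). The bracket in (14) is strictly positive.

Sending independent inputs on $k$ sub-blocks of length $T'$ shows that
$$C_{n,T}\ge\frac{kT'}T\,C_{n,T'}\qquad(kT'\le T). \tag{15}$$
In particular $C_{n,T}\ge C_{n,1}\ge c_G$, by the Gaussian bound [1, 3].

Suppose $T/n\to0$. Then (15) gives $C_{n,T}\le C_{n,kT}$ with $k=\lfloor\tau n/T\rfloor$. Letting $n\to\infty$ and then $\tau\to0$ gives $C_{n,T}\to c_G$.

Otherwise $T\ge\tau_0n$ along a subsequence, where $\tau_0>0$ may be taken as small as we like. Put $k=\lceil T/(\tau_0n)\rceil$ and $T'=\lfloor T/k\rfloor$. Then $kT'/T\to1$, and along a further subsequence $T'/n\to\tau\in[\tau_0/2,\tau_0]$. Now (14) and (15) give $\limsup C_{n,T}>c_G$. ∎

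The rate $c_G$ saturates at $\log(1+\kappa)$ as the power grows. The rate (11) does not. Under (13), letting $P\to\infty$ sends $u$ to $\min(1/2,1/\tau)$, and (8) and (9) give
$$\frac c{\log P}\to\begin{cases}\tau/4,&\tau\le2,\\ 1-1/\tau,&\tau\ge2.\end{cases}$$
These are the degrees of freedom found by Zheng and Tse [6] for $\alpha=0$. Formula (11) thus describes the crossover from (2) to their regime.

Some restriction on the power is necessary in Theorem 3. The bracket in (14) remains positive at $\sigma=1$, whereas $C_{n,T}\le\log\sigma$. So for small fixed $\tau$, (11) exceeds the capacity at very low power. We do not claim that (12) is the exact boundary.

## Appendix A. Proof of Lemma 2

By (3) and unitary changes of basis, we may take $Y=M+G\Sigma^{1/2}$ with $B=\operatorname{diag}(b_i)$ and $\Sigma=\operatorname{diag}(d_j)$. Here $M$ is $\hat AX$ in the new bases. Define
$$\Pi(r,\delta)=\det(B+rI)\,\det\big(I+\delta\Sigma+M^\dagger(B+rI)^{-1}M\big). \tag{16}$$
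Expansion in principal minors and the Cauchy–Binet formula give
$$\Pi(r,\delta)=\sum_{|\mathcal I|=|\mathcal J|}|\det M_{\mathcal I\mathcal J}|^2\prod_{i\notin\mathcal I}(b_i+r)\prod_{j\notin\mathcal J}(1+\delta d_j).$$
Thus $\Pi=\sum\Pi_{kl}r^k\delta^l$ is a polynomial with nonnegative coefficients. In the same way,
$$\det(B+YY^\dagger)=\sum_{|\mathcal I'|=|\mathcal J'|}|\det Y_{\mathcal I'\mathcal J'}|^2\prod_{i\notin\mathcal I'}b_i.$$

Expand each minor of $Y$ into products of minors of $M$ and complementary minors of $G\Sigma^{1/2}$. Distinct minors of $G$ are orthogonal in $L^2$, and one of size $k$ has mean square $k!/n^k$. Therefore
$$E|\det Y_{\mathcal I'\mathcal J'}|^2=\sum_k\frac{k!}{n^k}\sum_{\mathcal I,\mathcal J}|\det M_{\mathcal I\mathcal J}|^2\prod_{j\in\mathcal J'\setminus\mathcal J}d_j,$$
where $\mathcal I\subset\mathcal I'$ and $\mathcal J\subset\mathcal J'$ each omit $k$ indices. Summing over $\mathcal I',\mathcal J'$ gives
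$$E\det(B+YY^\dagger)=\sum_k\frac{k!}{n^k}\,\Pi_{kk}. \tag{17}$$

The hypothesis on $B$ and $t$ gives $\hat A^\dagger(B+tI)^{-1}\hat A\le I$. Hence $I+M^\dagger(B+tI)^{-1}M\le\Sigma$, and so
$$\Pi(t,\delta)=\det(B+tI)\det\Sigma\prod_{j=1}^T(\theta_j+\delta)\qquad\text{with }0\le\theta_j\le1.$$
Since all coefficients of $\Pi$ are nonnegative, $\Pi_{kk}t^k$ is at most the coefficient of $\delta^k$ in $\Pi(t,\delta)$. That coefficient is at most $\binom Tk\det(B+tI)\det\Sigma$. Substituting in (17) proves the lemma. ∎

## Appendix B. Proof of Lemma 4

We use the standard theorem on logarithmic gases [13, §§5.3, 5.5]. Let $N$ points of $[0,\infty)$, with $N/n\to m$, have density proportional to
$$\prod_{i<j}(\lambda_i-\lambda_j)^2\,e^{-n\sum_iQ(\lambda_i)},$$
where $Q$ is one of the potentials below. Then $\frac1n\sum_i\delta_{\lambda_i}$ converges to the equilibrium measure of mass $m$, with deviation probabilities exponentially small in $n^2$. This measure is characterised by the property that twice its logarithmic potential $\int\log|\lambda-\lambda'|$, minus $Q(\lambda)$, is maximal throughout its support. The difference $T-\tau n=o(n)$ affects exponential moments only by factors $e^{o(n^2)}$, so it does not change the limit.

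**Part (a).** The density $q_\varepsilon$ is the $V$-marginal of the joint density proportional to
$$\exp\big(-n[\,\|W\|^2+\varepsilon\|V\|^2+\|W^\dagger V\|^2\,]\big), \tag{18}$$
where $W$ is $n\times n$. Given $W$, we have $V=(\varepsilon I+WW^\dagger)^{-1/2}G$. Given $V$, we have $W=(I+VV^\dagger)^{-1/2}G'$. Here $G,G'$ are standard. Put
$$x_n=\frac1TE\|V\|^2=\frac1nE\operatorname{Tr}(\varepsilon I+WW^\dagger)^{-1},\qquad
w_n=\frac1nE\|W\|^2=\frac1nE\operatorname{Tr}(I+VV^\dagger)^{-1}.$$
Computing $E\|W^\dagger V\|^2$ from each conditional law gives
$$T(1-\varepsilon x_n)=n(1-w_n). \tag{19}$$

The eigenvalues of $WW^\dagger$ form a gas with $m=1$ and $Q(\lambda)=\lambda+\tau\log(\lambda+\varepsilon)$. Put $\lambda_+=4(1-\tau u)$, so that $\varepsilon/(\varepsilon+\lambda_+)=(1-2u)^2$. Define
$$2\mathcal G(z)=Q'(z)-\sqrt{\frac{z-\lambda_+}z}\,\Big(1+\frac{\tau(1-2u)}{z+\varepsilon}\Big).$$
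The pole at $-\varepsilon$ cancels, and at infinity
$$\mathcal G(z)=\frac1z+\frac1{z^2}\Big(\frac{\lambda_+^2}{16}+\frac{\tau(1-2u)\lambda_+}4-\tau\varepsilon u\Big)+\dots=\frac1z+\frac w{z^2}+\dots$$
So $\mathcal G$ is the Cauchy transform of a positive density on $[0,\lambda_+]$ with mass $1$ and mean $w$. The function $2\operatorname{Re}\mathcal G-Q'$ vanishes on this interval and is negative to its right. This density is therefore the equilibrium measure.

The operator norm of $W$ is at most that of $G'$, so the means converge: $w_n\to w$. Then (19) gives $\varepsilon x_n\to1-(1-w)/\tau$, which equals $\varepsilon x$. In particular $\varepsilon x\le1$.

Differentiating the normalising constant of $q_\varepsilon$ gives
$$\frac d{d\varepsilon}\frac{\log F(\varepsilon)}{nT}=\frac1\varepsilon-x_n\in[0,\varepsilon^{-2}].$$
Also $F(\infty)=1$, and $u\mapsto\varepsilon$ is a decreasing bijection onto $(0,\infty)$. By dominated convergence,
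$$\Psi(V)\to\tilde g=\varepsilon x-1-\log\varepsilon-\int_\varepsilon^\infty\Big(\frac1{\varepsilon'}-x(\varepsilon')\Big)d\varepsilon'.$$
This function satisfies $d\tilde g/du=\varepsilon\,dx/du$, and $\tilde g-\log u\to0$ as $u\to0$. Partial fractions give
$$\varepsilon\frac{dx}{du}=\frac1u+\frac{1-\tau}{1-u}+\frac\tau{1-2u}-\frac{1-\tau}{1-\tau u}+1-\tau u,$$
so $\tilde g=g$. Finally $\Psi(V)=\Gamma_{n,T}(x_n)$, and (5) gives $\Gamma_{n,T}(x)\to g$.

**Part (b).** For $\tau\ge1$ take $R=\varepsilon I+WW^\dagger$. Its limiting upper edge is $\varepsilon+\lambda_+=b_*$.

For $\tau<1$ take $W$ of size $n\times T$, and replace $\|W^\dagger V\|^2$ in (18) by $\|WV^\dagger\|^2$. The $V$-marginal is again $q_\varepsilon$. Now $V=GR^{-1/2}$ with $R=\varepsilon I+W^\dagger W$. The eigenvalues of $W^\dagger W$ form a gas with $m=\tau$ and
$$Q(\lambda)=\lambda+\log(\lambda+\varepsilon)-(1-\tau)\log\lambda.$$
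Put $\omega=\sqrt{1-2u+\tau u^2}$ and
$$\lambda_\pm=\frac{(\omega\pm(1-u)\sqrt\tau)^2}{1-u},\qquad\text{so that}\qquad \lambda_\pm+\varepsilon=\frac{(\omega\pm u\sqrt\tau)^2}u.$$
Define
$$2\mathcal G(z)=Q'(z)-\frac{\sqrt{(z-\lambda_-)(z-\lambda_+)}}{1-2u}\Big(\frac{1-u}z-\frac u{z+\varepsilon}\Big),$$
with the square root asymptotic to $z$. The root equals $-(1-\tau)(1-2u)/(1-u)$ at $z=0$ and $-(1-2u)/u$ at $z=-\varepsilon$. So both poles cancel. The identity
$$\frac{\lambda_++\lambda_-}2-\frac{u\varepsilon}{1-2u}=\tau$$
gives $\mathcal G(z)\sim\tau/z$ at infinity.

The last bracket in $\mathcal G$ is positive for $z>0$. Hence $\mathcal G$ is the Cauchy transform of a positive density on $[\lambda_-,\lambda_+]$. The function $2\operatorname{Re}\mathcal G-Q'$ is positive on $(0,\lambda_-)$, zero on the support and negative beyond it. So this is the equilibrium measure, and the upper edge of $R$ is $\lambda_++\varepsilon=b_*$. ∎

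In the second case $\omega\le1-u$. Thus $\lambda_+\le4$ in both cases, as used in Section 4.

## Appendix C. Proof of Lemma 5

For a compactly supported law $\nu\ne\delta_0$ on $[0,\infty)$, put
$$z(y)=\int\frac s{y-s}\,d\nu(s).$$
Let $y(z)$ be its inverse near $z=0$, and put $S_\nu(z)=(1+z)/(z\,y(z))$. This S-transform determines $\nu$ and is multiplicative under $\boxtimes$. For $\mathrm{MP}_\theta$ it equals $1/(z+\theta)$ [13].

By [14], the Stieltjes transform $m(y)=\int(s-y)^{-1}d\mu(s)$ satisfies
$$\frac1m=\frac\kappa{1+m}-(1+m)y.$$
Hence $z=-1-ym=-m(1+m+\kappa)/(1+m)^2$ and $S_\mu=-m/z$. The substitution $m=-(\kappa+1)\xi/(\kappa^2+\xi)$ gives
$$z=\frac{(\kappa+1)^2\xi}{(\kappa-\xi)^2},\qquad 1+z=\frac{(1+\xi)(\kappa^2+\xi)}{(\kappa-\xi)^2},\qquad S_\mu=\frac{(\kappa-\xi)^2}{(\kappa+1)(\kappa^2+\xi)}.$$
It therefore suffices to find a law $\nu_0$ whose function $y(z)$ is
$$y_0=\frac{1+\xi}{\kappa+1}\Big(1+\frac\theta z\Big)=\frac\theta{(\kappa+1)^3}\Big(\frac{\kappa^2}\xi+\kappa^2+\gamma-1+\gamma\xi+\xi^2\Big),\qquad \gamma=\frac{(\kappa+1)^2}\theta-2\kappa+1.$$
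The hypothesis on $\theta$ says that $3\kappa^{2/3}\le\gamma\le\kappa^2+2$ if $\kappa\ge1$, and that $\gamma=\kappa^2+2$ if $\kappa<1$.

**Positivity.** Let $\Omega$ be the open upper half of the disc $|\xi|<\ell$, where $\ell=\min(\kappa,\kappa^{2/3})$. The imaginary part of $y_0$ is a positive multiple of
$$\operatorname{Im}\xi\,\big(\gamma+2\operatorname{Re}\xi-\kappa^2/|\xi|^2\big).$$
On $|\xi|=\ell$ the bracket is at least $\gamma-3\kappa^{2/3}\ge0$ if $\kappa\ge1$, and at least $(\kappa-1)^2$ if $\kappa<1$. So $\operatorname{Im}y_0\ge0$ on the boundary of $\Omega$, apart from the pole at $0$.

It follows that all points of the lower half-plane have the same number of preimages in $\Omega$. For large $|y|$ the preimages lie near the simple pole, so this number is one. We obtain an analytic inverse $\xi(y)$ from the lower half-plane into $\Omega$.

Since $\ell\le\kappa$, the function $z(\xi)$ maps $\Omega$ into the upper half-plane. Thus $z(\xi(y))$ maps the lower half-plane into the upper one. Near infinity it is analytic, real on the real axis and $O(1/y)$. By the Nevanlinna representation,
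$$z(\xi(y))=\int\frac{d\chi(s)}{y-s}$$
for a finite positive measure $\chi$ of compact support.

**Support and mass.** Put $\xi_*=-\min(1,\kappa^2)$. Direct substitution gives $z(\xi_*)=-1$ and $y_0(\xi_*)=0$.

Up to a positive factor, $y_0'(\xi_*)$ equals $\gamma-2-\kappa^2$ if $\kappa\ge1$, and $2-\kappa^2-\kappa^{-2}$ if $\kappa<1$. Both are nonpositive. On $(\xi_*,0)$, the derivative $y_0''$ is a positive multiple of $1+\kappa^2/\xi^3$, which is negative. So $y_0'<0$ on $(\xi_*,0)$, and $y_0$ maps this interval onto $(-\infty,0)$.

The interval lies on the diameter of $\Omega$. Hence $\xi(y)$ extends analytically across the negative axis with real values, and $\chi$ has no mass there. Letting $y\uparrow0$ gives, by monotone convergence,
$$\int s^{-1}d\chi(s)=-z(\xi_*)=1.$$
So $d\nu_0=s^{-1}d\chi$ is the required probability measure. ∎

## Appendix D. Achievability in Theorem 3

Assume (12). Let $Y^*=\sqrt b\,V$, with $V$ as in Lemma 4. Write $Y_1\approx Y_2$ if the two matrices can be coupled with $E\|Y_1-Y_2\|^2=o(n)$. This relation is transitive, and it is preserved by adding independent standard noise to both sides.

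**Step 1: removing the additive noise.** Let $L$ be the positive part of $bR^{-1}-I$. Put $Y'=L^{1/2}G$ if $\tau\ge1$, and $Y'=GL^{1/2}$ if $\tau<1$.

Given $R$, the matrices $Y^*$ and $Y'+Z$ are Gaussian. Their column covariances (row covariances if $\tau<1$) are $bR^{-1}/n$ and $(L+I)/n$. Coupling them through one standard matrix costs a bounded multiple of $E\operatorname{Tr}(I-\sqrt bR^{-1/2})_+^2$. This is $o(n)$ by Lemma 4(b), because $b\ge b_*$. Hence
$$Y'+Z\approx Y^*.$$

**Step 2: removing the multiplicative noise.** Let $\theta=\max(1,\tau)$. Let $\rho$ be the limiting spectrum of $L$, padded with zeros to size $n$ when $\tau<1$. It is compactly supported, because $R\ge\varepsilon I$. By asymptotic freeness of independent unitarily invariant matrices [13, Ch. 4], the spectrum of $Y'Y'^\dagger$ converges in probability to $\rho\boxtimes\mathrm{MP}_\theta$.

Take $\nu_0$ from Lemma 5 and put
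$$\nu=\rho\boxtimes\nu_0.$$
Then $\nu(\{0\})\ge\rho(\{0\})\ge1-\tau$. So there are deterministic diagonal $n\times T$ matrices $D$, of bounded operator norm, for which the spectrum of $DD^\dagger$ tends to $\nu$. Let $X=U_1DU_2$.

Put $Y''=(\sqrt\kappa I+H)X$. The spectrum of $Y''Y''^\dagger$ tends to $\mu\boxtimes\nu=\rho\boxtimes\mathrm{MP}_\theta$.

Both $Y'$ and $Y''$ are invariant under left and right unitary multiplication. Couple them by giving them the same Haar singular vectors, with singular values in decreasing order. Their limiting spectra agree and their operator norms have bounded moments, so $Y''\approx Y'$. The channel output $Y=Y''+Z$ therefore satisfies
$$Y\approx Y^*. \tag{20}$$

Comparing second moments in (20) gives $1+(\kappa+1)\|D\|^2/T\to bx=\sigma$. That is, $\|D\|^2/T\to p$. Rescaling $D$ by a factor tending to $1$, we may assume $\|X\|^2=Tp$ exactly.

**Step 3: the output entropy.** This is the argument of [12]. Let $f$ be the density of $Y$. Since $Y$ contains independent standard noise, $\log f(y)+n\|y\|^2$ is convex. Moreover $\nabla\log f(Y)=-2nE[Z\mid Y]$, whose mean square is at most $4n^2T$. Convexity gives
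$$\log f(Y^*)\ge\log f(Y)+\langle\nabla\log f(Y),Y^*-Y\rangle-n\|Y^*-Y\|^2.$$
With $\Delta=E\|Y-Y^*\|^2=o(n)$, it follows that
$$h(Y^*)\le-E\log f(Y^*)\le h(Y)+2n\sqrt{T\Delta}+n\Delta=h(Y)+o(n^2).$$

The functions $\log\det(bI+YY^\dagger)$ and $\operatorname{Tr}(bI+YY^\dagger)^{-1}$ are sums of Lipschitz functions of the singular values. They are therefore $O(\sqrt n)$-Lipschitz in $Y$. By (20) and Lemma 4(a),
$$\liminf\Psi(Y/\sqrt b)\ge g,\qquad \frac1nE\operatorname{Tr}(bI+YY^\dagger)^{-1}\to\delta_0:=\frac wb. \tag{21}$$

**Step 4: tightness of the determinant inequality.** We use [15, Theorems 1 and 2], which read as follows in our notation. Let $Y=M+G\Sigma^{1/2}$, where $M$ and the diagonal matrix $\Sigma\ge I$ are deterministic with bounded operator norms. Let $\Pi$ be (16) with $B=bI$. Then
$$\Phi(r,\delta)=\frac1n\log\Pi(r,\delta)-r\delta$$
has a unique critical point $(r_n,\delta_n)$ with positive coordinates, and
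$$\frac1nE\log\det(bI+YY^\dagger)=\Phi(r_n,\delta_n)+o(1),\qquad \frac1nE\operatorname{Tr}(bI+YY^\dagger)^{-1}=\delta_n+o(1).$$

By unitary invariance we may apply this with $X=D$ and $M=\sqrt\kappa D$. Then (21) gives $\delta_n\to\delta_0$. Let $s_1,\dots,s_n$ be the eigenvalues of $DD^\dagger$, and put $\tau_n=T/n$. We have
$$\Phi=\frac1n\sum_i\log\phi_i+(\tau_n-1)\log(1+\delta)-r\delta,\qquad \phi_i=(b+r)(1+\delta+\delta s_i)+\kappa s_i.$$
At the critical point put $e_0=\frac1n\sum_i1/\phi_i$ and $e_1=\frac1n\sum_is_i/\phi_i$. The two critical equations are
$$(1+\delta_n)e_0+\delta_ne_1=\delta_n,\qquad (b+r_n)(e_0+e_1)+\frac{\tau_n-1}{1+\delta_n}=r_n.$$

The first gives $e_1<1$ and $(1+\delta_n)(e_0+e_1)=\delta_n+e_1$. Together with $\frac1n\sum_i\phi_i/\phi_i=1$, it also gives $(b+r_n)\delta_n+\kappa e_1=1$. Substituting these in the second, with $t=\kappa-b$, yields
$$(r_n-t)(1+\delta_n-e_1)=\tau_n-t(1+\delta_n).$$
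Equation (10) says exactly that $t(1+\delta_0)=\tau$, so the right side tends to $0$. The second factor on the left exceeds $\delta_n$, which tends to $\delta_0>0$. Hence $r_n\to t$.

At $r=t$ we have the factorisation $\phi_i=\kappa(1+\delta)(1+s_i)$. Therefore
$$\frac1nE\log\frac{\det(bI+YY^\dagger)}{\det\Sigma}\to\log\kappa+\tau\log(1+\delta_0)-t\delta_0. \tag{22}$$

**Conclusion.** Insert (21) and (22) into (6), with $B=bI$:
$$\liminf\frac{I(X;Y)}{nT}\ge g+\log b+\frac1\tau\log\frac\kappa b+\log(1+\delta_0)-\frac{\delta_0}{1+\delta_0}=c.$$
With the upper bound of Section 3, this proves Theorem 3. ∎
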